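# Identifiability of Mixed Causal Models with Feedback and Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Prices, sales and promotion decisions react to one another, so a demand model may contain cycles through both continuous and binary variables. Wei *et al.* [2018] proved bivariate identifiability for an acyclic linear model with Laplace and logistic noise, and later extensions retain acyclicity. This paper treats any number of variables on any directed graph. The equations may have several solutions or none, and the rule that chooses among solutions is unknown. We prove, at every parameter value and without faithfulness, that the distribution determines the continuous equations up to order and scale, together with all weights from continuous to binary variables. Under explicit conditions it determines the remaining weights too. The weighted graph is then unique if and only if no directed cycle consists of continuous variables alone. We also find exactly which noise densities keep a continuous equation identifiable under unknown logit-type sample selection.

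## 1 Introduction

A pricing decision is only as good as the demand model behind it. Such a model links continuous quantities, such as prices and sales, with binary ones, such as promotions. Wei *et al.* [2018] describe the former by linear equations with Laplace noise and the latter by linear threshold equations with logistic noise. Their main theorem orients the edge between two variables of this model.

Three difficulties arise beyond that setting. First, markets have *feedback*: weak sales trigger a promotion, which in turn raises sales. Second, a cycle through a threshold can give *several equilibria or none*, and the analyst rarely knows how the outcome is chosen. Third, a well-run policy offsets the fluctuations it responds to, so *faithfulness* is doubtful.

Existing identifiability results for mixed data concern acyclic graphs. Li and Shimizu [2018] proposed a closely related model, and Zeng *et al.* [2022] gave sufficient conditions in the multivariate case. Subsequent work covers mixed additive noise models [Yao *et al.*, 2025], continuous-discrete pairs [Maeda *et al.*, 2025], edges between ordinal and exponential-family nodes [Mishra and Mitra, 2026], and generalized linear DAGs [Deng *et al.*, 2026].

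For continuous variables alone, Lacerda *et al.* [2008] identify linear non-Gaussian cyclic models up to a reassignment of equations, and Zhang *et al.* [2016] study causal direction under outcome-dependent selection. Simultaneous threshold equations are classical in econometrics. That literature imposes unique solvability [Heckman, 1978], or typically identifies a specified system through exogenous covariates and exclusion restrictions [Tamer, 2003; Bajari *et al.*, 2010]. Here the graph is unknown and no variable is known to be exogenous.

Our contributions are as follows.

**Identifiability with feedback:** We identify the mixed model on arbitrary directed graphs under an unknown equilibrium rule (Theorem 1), and list all equivalent weighted graphs (Theorem 2).

**Exact noise condition:** We give a necessary and sufficient condition on a noise density for its equation to remain identifiable under logit-type selection (Theorem 3).

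**Unrestricted equilibrium choice:** For Laplace noise, we obtain identification even when the choice of equilibrium depends on the noise in an arbitrary way (Theorem 4).

## 2 Mixed Causal Modeling with Feedback

We observe $X\in\mathbb R^d$, $d\ge1$, and $Y\in\{0,1\}^n$, which satisfy

$$X=BX+\Gamma Y+\varepsilon,\tag{1}$$

$$Y_i=\mathbf 1\{a_i^TX+\beta_i^TY+c_i+u_i>0\},\qquad i=1,\dots,n.\tag{2}$$

Here $B_{kk}=0$, $\beta_{ii}=0$, and $R=I-B$ is invertible. All noise variables are independent. Each $u_i$ is standard logistic, with distribution function $\sigma(t)=1/(1+e^{-t})$. Each $\varepsilon_k$ has a density $f_k$, and $F(z)=\prod_kf_k(z_k)$. The model is *Laplace* if every $f_k$ is a Laplace density, of any location and scale.

The nonzero entries of $B,\Gamma,a_i,\beta_i$ form a weighted directed graph, which may have cycles. We call $a_i$ the *slope* of $Y_i$. It is nonzero exactly when $Y_i$ has a continuous parent.

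Let $M=R^{-1}\Gamma$, so that (1) reads $X=R^{-1}\varepsilon+MY$. Put

$$w_i=R^{-T}a_i,\qquad \theta_i(y)=c_i+(\beta_i+M^Ta_i)^Ty,\qquad v_i=w_i^T\varepsilon+u_i.$$

The solutions of (1)–(2) correspond to the elements of

$$S=\big\{y:\ y_i=\mathbf 1\{v_i+\theta_i(y)>0\}\text{ for all }i\big\}.\tag{3}$$

For example, take $X=\gamma Y+\varepsilon$ and $Y=\mathbf 1\{aX+u>0\}$. With positive probability there are two solutions if $a\gamma>0$, and none if $a\gamma<0$.

A model therefore includes an *equilibrium rule*. This is a probability $\kappa(y,S)\in[0,1]$ that $y$ is recorded when the solution set is $S$. We require $\kappa(y,S)=0$ for $y\notin S$ and $\kappa(y,\{y\})=1$. The records have density

$$p(x,y)=C\,F(Rx-\Gamma y)\,q_y(Rx-\Gamma y),\qquad q_y(z)=E[\kappa(y,S)\mid\varepsilon=z],\tag{4}$$

where $C$ normalizes. Selection probabilities of this kind go back to Bjorn and Vuong [1984]. Discarding draws without a solution is among the conventions discussed by Chesher and Rosen [2012]. We use three further terms.

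- The rule is *positive* if $\kappa(y,S)>0$ for all $y\in S$. Uniform choice is an example.
- The rule is *flat* if $\kappa(y,S)=1$ for all $y\in S$. Ferradini *et al.* [2025] use this convention for finite-valued cyclic models.
- The model is *lossless* if $\sum_y\kappa(y,S)=1$ almost surely.

Write $s_i=2y_i-1$. The flat rule gives

$$q_y(z)=\prod_i\sigma\big(s_i(w_i^Tz+\theta_i(y))\big).\tag{5}$$

Every rule acts as the flat rule when there is never more than one solution. On a DAG there is exactly one, and (4) is the usual product of conditionals. The model of Wei *et al.* [2018] is the acyclic Laplace case without intercepts.

### 2.1 Identifiability of the Model with Feedback

Let $\mathcal E$ be the class of functions $P/Q$, where $P$ and $Q$ are nonempty finite sums $\sum_m\alpha_me^{\lambda_m^Tz}$ with $\alpha_m>0$ and real vectors $\lambda_m$. Its members are positive and real-analytic. It is closed under sums, products, quotients and affine substitutions.

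**Definition 1 (Exceptional Density)** *A density $f$ on $\mathbb R$ is exceptional if, for some $h\ne0$ and $\varphi\in\mathcal E$,*

$$f(t+h)=\varphi(t)f(t)\quad\text{for almost every }t.\tag{6}$$

Gaussian and logistic densities are exceptional. A Laplace density is not, since $f(t+h)/f(t)$ has corners. Neither is a density that vanishes on a half-line, since (6) makes $\{f>0\}$ periodic up to a null set. This covers the uniform, gamma and log-normal laws. Student densities are not exceptional either: their shift ratio approaches $1$ at rate $1/t$, whereas a member of $\mathcal E$ approaches a finite limit exponentially fast.

Throughout, primes refer to a second model on the same variables. Unless a restriction is stated, its graph, weights, noise densities and rule are arbitrary.

**Theorem 1** *Let two models $\mathcal M,\mathcal M'$ have the same distribution, and let no noise density of $\mathcal M$ be exceptional. Then:*

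*(i) $(R,\Gamma)=N(R',\Gamma')$, where $N$ is a permutation matrix times an invertible diagonal matrix. That is, the continuous equations agree up to order and scale.*

*(ii) $a_i=a_i'$ for every $i$.*

*(iii) $\beta_i=\beta_i'$ for every $i$ that satisfies one of the following conditions.*

- *(a) Both rules are flat, $a_i\neq0$, and $a_i\ne\pm a_j$ for all $j\ne i$.*
- *(b) Both rules are positive, the models are both Laplace or both lossless, and $a_i$ lies outside the rational span of $\{a_j: j\ne i,\ a_j\in\mathbb Ra_i\}$.*

The slope condition in (b) holds whenever $a_i$ is nonzero and parallel to no other nonzero slope. A rational span of finitely many vectors is countable. Hence, if $Y_i$ has a continuous parent, both slope conditions hold for almost all weights, even when $d=1$.

The proof is in Appendix A, and its outline is as follows. i) Whatever the cycles and the rule, the binary equations only multiply $F$ by a member of $\mathcal E$. Such a factor cannot disguise a shift or a linear mixing of non-exceptional noise. ii) The slopes are the exponential growth rates of the ratios $q_y/q_{\tilde y}$. iii) The weights $\beta_i$ are read from the positions of the logistic steps in $q_y$.

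For two variables, (i) and (ii) give the continuous and mixed cases of the theorem of Wei *et al.* [2018], now against cyclic alternatives as well. Their remaining case, a binary pair, depends on the absence of intercepts, and we do not strengthen it.

## 3 Causal Inference

### 3.1 The Equivalence Class

Fix one of three classes: flat models, positive Laplace models, or positive lossless models.

**Theorem 2** *Let $\mathcal M$ belong to the class and have no exceptional noise density. Suppose that every binary variable meets the corresponding slope condition in Theorem 1(iii). Then the weighted graphs that generate its distribution within the class correspond one-to-one to the permutations $\tau$ with $R_{\tau(k),k}\ne0$ for all $k$. The weighted graph is unique if and only if no directed cycle consists of continuous variables alone.*

Proof: Theorem 1 fixes all $a_i'$ and $\beta_i'$. It also makes row $k$ of $(R',\Gamma')$ a multiple of row $\tau(k)$ of $(R,\Gamma)$, for some permutation $\tau$. The requirement $R'_{kk}=1$ forces $R_{\tau(k),k}\ne0$ and determines the multiple.

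Conversely, given such a $\tau$, solve equation $\tau(k)$ for $X_k$. This reorders and rescales the noise and leaves all solutions unchanged. With the same rule, it preserves the distribution and the class. Distinct permutations give distinct matrices $R'$, because no two rows of $R$ are proportional.

Finally, a nontrivial cycle of $\tau$ is a directed cycle $X_k\to X_{\tau(k)}\to\cdots\to X_k$. Every such directed cycle defines an admissible $\tau$. ■

The only ambiguity is thus the one Lacerda *et al.* [2008] found for continuous variables. Cycles through binary variables add none. If there is no purely continuous cycle, the same argument identifies every edge with a continuous endpoint, and its weight, with no condition on slopes or rules.

### 3.2 Sample Selection

Suppose that a record is kept with an unknown probability $\rho(x,y)$, where $\rho(\cdot,y)\in\mathcal E$ for each $y$. The observed density is proportional to $\rho p$, and we call this a *selected model*. Examples are logistic selection, multinomial logit choice, finite mixtures of these, and case-control sampling on $Y$ with positive rates.

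**Theorem 3** *For a density $f$, the following are equivalent.*

1. *$f$ is not exceptional.*
2. *Whenever two selected models have the same distribution and $f_k=f$, row $k$ of $(R,\Gamma)$ is a multiple of a row of $(R',\Gamma')$.*

Proof: Lemmas 1 and 3 in Appendix A show that 1 implies 2, with no condition on the other noise densities.

Conversely, suppose that (6) holds. Let $Y$ be a fair coin and let $\varepsilon$ have density $f$. Compare

$$X=\varepsilon,\quad\rho=\frac{\varphi(x)^y}{1+\varphi(x)}\qquad\text{with}\qquad X=-hY+\varepsilon,\quad\rho'=\frac1{1+\varphi(x)}.$$

Both densities are proportional to $f(x)\varphi(x)^y/(1+\varphi(x))$. The rows $(1,0)$ and $(1,-h)$ are not proportional. ■

### 3.3 Unrestricted Equilibrium Rules

We return to unselected data and let the rule be any measurable function $\kappa(y,\varepsilon,u)\in[0,1]$. It need only vanish when $y\notin S$ and equal $1$ when $S=\{y\}$. Formula (4) still applies, but $q_y$ may be discontinuous. Let $r_k^T$ be row $k$ of $R$, and let $\delta_i$ be the $i$-th unit vector.

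**Theorem 4** *Let two Laplace models with unrestricted rules have the same distribution. Then $a_i=a_i'$ for all $i$, and $R=NR'$ with $N$ as in Theorem 1(i).*

*Suppose in addition that any three or fewer members of the list $r_1,\dots,r_d,a_1,\dots,a_n$ are linearly independent. Then $\Gamma=N\Gamma'$, and $\beta_i=\beta_i'$ for every $i$ with $a_i^TM\delta_i\le0$.*

The independence condition holds for almost all weights if each binary variable has at least three continuous parents. It allows the complete graph, so no exclusion restriction is needed. The last inequality says that $Y_i$ does not reinforce itself through continuous variables alone. The proof, in Appendix B, uses identification at infinity in the manner of Tamer [2003].

## 4 Limits of Identification

**Zero slopes:** With intercepts, every positive law of two binary variables has a logistic representation in either direction. So $a_i\ne0$ cannot be dropped from Theorem 1(iii).

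**Equal slopes:** Let $X=\varepsilon$, and give four binary variables the log-odds

$$x,\qquad x+s_1,\qquad x-s_1,\qquad x+s_2-s_3.$$

This is a DAG in which every binary variable has a continuous parent. It gives

$$P(y\mid x)=\frac{\exp\frac12\big[x(s_1+s_2+s_3+s_4)+(s_1+s_4)(s_2-s_3)\big]}{16\cosh\frac x2\,\cosh\frac{x+1}2\,\cosh\frac{x-1}2\,\cosh\frac{x+s_2-s_3}2}.$$

The expression is symmetric in $s_1$ and $s_4$. Exchanging $Y_1$ and $Y_4$ reverses all four binary edges and preserves the law. So $a_i\ne\pm a_j$ cannot be dropped, even without feedback.

**Rules that are not positive:** Let $Y_2$ be a fair coin, $X=Y_1+\varepsilon$, and $Y_1=\mathbf 1\{X+\beta Y_2+u_1>0\}$. In one model, take $\beta=0$ and choose $y_1=y_2$ when there are two solutions. In another, take $\beta=1$ and choose $y_1=0$. Both yield $Y_1=\mathbf 1\{\varepsilon+u_1+Y_2>0\}$. So positivity cannot be dropped from (b).

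**Exceptional noise:** Let $Y$ be a fair coin and $X=Y+\varepsilon$. Take $f(t)=e^{-t^2/2}g(t)$, with $g$ positive, continuous and of period $1$. The log-odds of $Y$ given $X=x$ are $x-\frac12$, so a model $X\to Y$ gives the same law. For constant $g$ this is the familiar logistic form of Gaussian discriminant analysis. For other $g$ it shows that non-Gaussianity alone does not suffice.

## 5 Conclusion

We showed that the mixed causal model remains identifiable with feedback, multiple equilibria and unfaithful parameters, under the stated conditions and up to reassignment of equations along purely continuous cycles. The results concern the population distribution with all variables observed. The noise condition is exact under sample selection, but only sufficient without it. We leave open whether the slope condition in (a) suffices for all positive rules.

## A Proof of Identifiability with Feedback

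We repeatedly use the fact that a real-analytic function on $\mathbb R^m$ that vanishes on a set of positive measure vanishes everywhere.

### A.1 The Binary Factor

Cut the $v_i$-axis at the points $-\theta_i(y)$, $y\in\{0,1\}^n$, into intervals open on the left and closed on the right. For such an interval $J$, put $\pi_J(t)=P(t+u_i\in J)$. A bounded interval has

$$\pi_{(\alpha,\alpha']}(t)=\frac{(e^{-\alpha}-e^{-\alpha'})\,e^t}{(1+e^{t-\alpha})(1+e^{t-\alpha'})}.\tag{7}$$

The two unbounded intervals give $\sigma(t-\alpha)$ and $\sigma(\alpha'-t)$. The set $S$ is constant on each box $\mathbf J=J_1\times\dots\times J_n$. If $K_y(\mathbf J)$ is the value of $\kappa(y,S)$ there, then

$$q_y(z)=\sum_{\mathbf J}K_y(\mathbf J)\prod_j\pi_{J_j}(w_j^Tz).\tag{8}$$

**Lemma 1** *We have $q_y\in\mathcal E$. With $L=\max_{i,y}|\theta_i(y)|$,*

$$\prod_i\sigma(s_iw_i^Tz-L)\le q_y(z)\le\prod_i\sigma(s_iw_i^Tz+L),\tag{9}$$

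$$\log q_y(z)=\sum_i\min(s_iw_i^Tz,0)+O(1)\quad\text{uniformly in }z.\tag{10}$$

*Both (9) and (10) also hold for unrestricted rules.*

Proof: If $s_iv_i>L$ for all $i$, then $S=\{y\}$. If $y\in S$, then $s_iv_i\ge-L$ for all $i$. This gives (9). The bound $|\log\sigma(t)-\min(t,0)|\le\log2$ then gives (10). Each $\pi_J$ lies in $\mathcal E$, and the coefficients in (8) are nonnegative and not all zero. Hence $q_y\in\mathcal E$. ■

### A.2 The Continuous Equations

For constant $\varphi$, the next lemma follows from the Darmois–Skitovich theorem, which underlies independent component analysis [Comon, 1994]. Its use of finite differences is borrowed from that theory [Kagan *et al.*, 1973].

**Lemma 2** *Let $F,F'$ be product densities, let $N$ be invertible, and let $\varphi\in\mathcal E$. Suppose that $\varphi(z)F(z)=F'(N^{-1}z)$ almost everywhere. If row $k$ of $N$ has at least two nonzero entries, then $f_k$ is exceptional.*

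Proof: Take two columns of $N$ with nonzero $k$-th entries, and rescale them to vectors $\xi,\zeta$ with $\xi_k=\zeta_k=1$. For $h,\eta\in\mathbb R$ put

$$\psi(z)=\frac{\varphi(z)\,\varphi(z+h\xi+\eta\zeta)}{\varphi(z+h\xi)\,\varphi(z+\eta\zeta)}.$$

A shift along $\xi$ changes one coordinate of $N^{-1}z$, and a shift along $\zeta$ changes a different one. Since $F'$ is a product,

$$\psi(z)F(z)F(z+h\xi+\eta\zeta)=F(z+h\xi)F(z+\eta\zeta)\quad\text{a.e.}$$

*Step 1: $\psi$ factorizes.* Write $z=(t,\bar z)$ with $t=z_k$, and $F(z)=f_k(t)H(\bar z)$. Let $U$ be the set of $t$ such that $f_k$ is positive at $t$, $t+h$, $t+\eta$ and $t+h+\eta$. Let $V$ be the set of $\bar z$ such that $H$ is positive at the four corresponding translates. By continuity of translation in $L^1$, there is $h_0>0$ such that $U$ and $V$ have positive measure whenever $|h|,|\eta|<h_0$.

Fix such $h,\eta$. For almost every $(t,\bar z)\in\mathbb R\times V$,

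$$\psi(t,\bar z)f_k(t)f_k(t+h+\eta)=c(\bar z)f_k(t+h)f_k(t+\eta),\tag{11}$$

where $c(\bar z)>0$. Consequently

$$\psi(t,\bar z)\psi(t',\bar z')=\psi(t,\bar z')\psi(t',\bar z)\tag{12}$$

almost everywhere on $U^2\times V^2$. By analyticity, (12) holds everywhere.

*Step 2: the factor in $t$.* Choose $\omega\in\mathbb R^{d-1}$ whose inner products with the distinct $\bar z$-parts of the exponents of $\varphi$ are distinct. Keeping the leading terms of the numerator and denominator, we obtain a vector $\mu$ and a univariate $\varphi_0\in\mathcal E$ such that

$$e^{-\mu^T(\bar z+m\omega)}\varphi(t,\bar z+m\omega)\to\varphi_0(t)\qquad(m\to\infty)$$

for every $(t,\bar z)$. The function $\varphi_0$ does not depend on $h,\eta$. The exponential factors cancel in $\psi$, so

$$\psi(t,m\omega)\to\psi_0(t):=\frac{\varphi_0(t)\varphi_0(t+h+\eta)}{\varphi_0(t+h)\varphi_0(t+\eta)}.$$

Take $t'=0$ and $\bar z'=m\omega$ in (12). In the limit, $\psi(t,\bar z)=\psi_0(t)\psi(0,\bar z)/\psi_0(0)$. By (11), the function $g=\varphi_0f_k$ therefore satisfies

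$$g(t)g(t+h+\eta)=c_{h,\eta}\,g(t+h)g(t+\eta)\quad\text{a.e.},\qquad c_{h,\eta}>0.\tag{13}$$

*Step 3: solving (13).* The choice $\eta=-h$ shows that $\{g>0\}$ is invariant, up to null sets, under all small translations. This set has positive measure, so $g>0$ almost everywhere.

Fix $h\in(0,h_0)$ and let $G(t)=\log g(t+h)-\log g(t)$. For each small $\eta$, the difference $G(t+\eta)-G(t)$ equals a constant $\gamma(\eta)$ almost everywhere. The function $\gamma$ is additive near $0$. It is measurable, because

$$\arctan\gamma(\eta)=\int_0^1\arctan\big(G(t+\eta)-G(t)\big)\,dt.$$

Hence $\gamma(\eta)=\lambda\eta$ near $0$. Then $G(t)-\lambda t$ is invariant almost everywhere under small translations, so it equals a constant $\lambda_0$ almost everywhere. Thus

$$f_k(t+h)=e^{\lambda t+\lambda_0}\frac{\varphi_0(t)}{\varphi_0(t+h)}f_k(t)\quad\text{a.e.},$$

which is (6). ■

**Lemma 3** *Suppose that for every $y$ there are $\chi_y,\chi_y'\in\mathcal E$ with*

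$$F(Rx-\Gamma y)\chi_y(x)=F'(R'x-\Gamma'y)\chi'_y(x)\quad\text{a.e.}$$

*If $f_k$ is not exceptional, then row $k$ of $(R,\Gamma)$ is a multiple of a row of $(R',\Gamma')$.*

Proof: Put $N=RR'^{-1}$ and $h(y)=(N\Gamma'-\Gamma)y$. The substitution $x=R^{-1}z+R'^{-1}\Gamma'y$ gives

$$\varphi_y(z)F(z+h(y))=F'(N^{-1}z)\quad\text{a.e.},\qquad\varphi_y\in\mathcal E.$$

Lemma 2, applied at $y=0$, shows that row $k$ of $N$ has a single nonzero entry.

Comparing $y$ with $0$ gives $F(z+h(y))=(\varphi_0/\varphi_y)(z)F(z)$ almost everywhere. By Fubini's theorem, we can fix the coordinates $z_l$, $l\ne k$, so that $\prod_{l\ne k}f_l(z_l)>0$ and the identity holds for almost every $z_k$. Its right side is then not almost everywhere zero, so $\prod_{l\ne k}f_l(z_l+h_l(y))>0$ too. We obtain (6) for $f_k$ with shift $h_k(y)$, which forces $h_k(y)=0$.

This holds for every $y$. Hence row $k$ of $(R,\Gamma)$ equals row $k$ of $N(R',\Gamma')$. ■

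### A.3 Proof of Theorem 1

**Part (i).** Apply Lemmas 1 and 3 to every $k$. The invertible matrix $N=RR'^{-1}$ has one nonzero entry in each row, and $\Gamma=N\Gamma'$.

In particular, $M=M'$. Describe the second model by the noise $N\varepsilon'$, whose coordinates are independent, and keep the symbols $F',q_y',w_i'$. Then $w_i'=R^{-T}a_i'$, and for some $c>0$,

$$F(z)q_y(z)=cF'(z)q_y'(z)\quad\text{a.e., for all }y.\tag{14}$$

It follows, almost everywhere on $\{F>0\}$ and then everywhere by analyticity, that

$$q_y/q_{\tilde y}=q'_y/q'_{\tilde y}\quad\text{for all }y,\tilde y.\tag{15}$$

**Part (ii).** By (10), $\log(q_{\delta_i}/q_0)=w_i^Tz+O(1)$. By (15), the linear function $(w_i-w_i')^Tz$ is bounded. Hence $w_i=w_i'$ and $a_i=a_i'$.

Now $M^Ta_i$ is the same in both models. For (iii), it therefore suffices to show that $\theta_i-\theta_i'$ is constant.

**Part (iii)(a).** Let $\ell(t)=\log(2\cosh(t/2))$. This function is even, and $\log\sigma(\pm t)=\pm t/2-\ell(t)$.

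The functions $t\mapsto\ell(\omega t+\theta)$, for distinct pairs $(\omega,\theta)$ with $\omega>0$, are linearly independent modulo constants. This is the known independence of tanh units [Sussmann, 1992]. To verify it, differentiate a nontrivial relation and take a term with the largest $\omega$. That term has a pole at $(\pi\sqrt{-1}-\theta)/\omega$, which no other term shares.

By (5), (15) and part (ii), with $t_j=w_j^Tz$, the sum

$$\sum_j\big[\ell(t_j+\theta_j(y))+\ell(t_j+\theta'_j(0))-\ell(t_j+\theta'_j(y))-\ell(t_j+\theta_j(0))\big]$$

is constant in $z$. Restrict it to a line $z=t\xi$, where $w_i^T\xi>0$ and $|w_j^T\xi|\ne w_i^T\xi$ for $j\ne i$. The slope condition provides such a $\xi$.

By evenness and independence, the four terms with index $i$ cancel among themselves. Thus $\{\theta_i(y),\theta_i'(0)\}=\{\theta_i'(y),\theta_i(0)\}$ as multisets. Taking sums gives $\theta_i(y)-\theta_i'(y)=\theta_i(0)-\theta_i'(0)$.

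**Part (iii)(b).** *Step 1: the factors are proportional.* If both models are lossless, then $\sum_yq_y=\sum_yq_y'=1$, and (15) gives $q_y=q_y'$. If both are Laplace, (14) holds everywhere by continuity, so $\log F-\log F'$ is differentiable. The corners must cancel, which forces equal locations and scales, so $F=F'$. In both cases $q_y=cq_y'$ for a constant $c>0$.

Fix $y$. Cut each axis at the thresholds of both models, and put $D=K_y-cK_y'$. By (8),

$$\sum_{\mathbf J}D(\mathbf J)\prod_j\pi_{J_j}(w_j^Tz)=0.\tag{16}$$

Let $O$ be the set of $v$ for which $y\in S$, and define $O'$ likewise. Each is a product of half-lines. By positivity, $K_y(\mathbf J)>0$ exactly when $\mathbf J\subseteq O$, and $K'_y(\mathbf J)>0$ exactly when $\mathbf J\subseteq O'$.

Let $J_j^*$ be the unbounded interval of axis $j$ on the side $s_j$. It lies in the $j$-th half-line of both $O$ and $O'$. The opposite unbounded interval lies in neither, so we omit it from the sum for $j\ne i$.

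*Step 2: removing the other directions.* Let $A=\{j:w_j\in\mathbb Rw_i\}$. Choose $\xi$ with $w_i^T\xi=0$ and $w_l^T\xi\ne0$ for all $l\notin A$. Replace $z$ by $z+m\xi$, write $t_l=w_l^T(z+m\xi)$, and let $m\to\infty$. For $l\notin A$ there are two cases.

- If $s_lw_l^T\xi>0$, then $\pi_J(t_l)$ tends to $1$ for $J=J_l^*$ and to $0$ otherwise.
- If $s_lw_l^T\xi<0$, then $e^{-s_lt_l}\pi_J(t_l)$ tends to a positive constant for every retained $J$. This follows from (7) and the formulas for the unbounded intervals.

Call these limits $\nu_l(J)$. They are nonnegative and independent of $z$, and $\nu_l(J_l^*)>0$. Multiply (16) by the factors $e^{-s_lt_l}$ of the second case and pass to the limit. We obtain

$$\sum_J\pi_J(w_i^Tz)H_J(z)=0,\tag{17}$$

where $J$ runs over the intervals of axis $i$ and

$$H_J(z)=\sum_{\mathbf J:\,J_i=J}D(\mathbf J)\prod_{l\notin A}\nu_l(J_l)\prod_{j\in A\setminus\{i\}}\pi_{J_j}(w_j^Tz).$$

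*Step 3: separating $Y_i$ from the parallel slopes.* Multiply (17) by all denominators $1+e^{w_j^Tz-\alpha}$, where $j\in A$ and $\alpha$ is a cut point of axis $j$. The result is a finite sum

$$\sum_{m\ge0}e^{mw_i^Tz}E_m(z)=0.$$

Each $E_m$ is a real linear combination of exponentials whose exponent vectors are integer combinations of the $w_j$, $j\in A\setminus\{i\}$. By the slope condition, different values of $m$ contribute different exponents. Distinct exponentials are linearly independent, so every $E_m$ vanishes.

In particular $\sum_me^{mt}E_m(0)=0$ for all real $t$. Dividing by the denominators gives $\sum_J\pi_J(t)H_J(0)=0$. The $\pi_J$ are obtained by an invertible linear change from $1$ and the functions $\sigma(t-\alpha)$, whose pole sets are disjoint. They are therefore linearly independent, and $H_J(0)=0$ for every $J$.

*Step 4: positivity.* Suppose that $\theta_i(y)\ne\theta_i'(y)$. Then some interval $J$ lies in the $i$-th half-line of exactly one of $O,O'$. All nonzero terms of $H_J(0)$ have the same sign. The term with $J_j=J_j^*$ for all $j\ne i$ is nonzero, which contradicts Step 3. Hence $\theta_i(y)=\theta_i'(y)$ for every $y$. ■

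## B Proof for Unrestricted Rules

Rescale the continuous equations of both models so that every Laplace scale is $1$. This changes neither $M$ nor $S$. With $\mu$ the vector of noise locations,

$$p(x,y)=Ce^{-\|Rx-\Gamma y-\mu\|_1}q_y(Rx-\Gamma y).$$

*Step 1: $R$ and the slopes.* By (10),

$$\log p(x,y)=-\|Rx\|_1+\sum_i\min(s_ia_i^Tx,0)+O(1).$$

The leading terms of the two models are continuous and positively homogeneous, and their difference is essentially bounded. They are therefore equal. Comparing $y=\delta_i$ with $y=0$ gives $a_i=a_i'$, and then $\|Rx\|_1=\|R'x\|_1$ for all $x$.

A linear isometry of $\ell_1$ permutes the vertices of the unit ball, so it is a signed permutation. This proves the first claim. After reordering equations and changing signs, we may assume $R=R'$.

*Step 2: $\Gamma$.* Call $\xi$ *regular* if it is orthogonal to no $r_k$ and no $a_j$. Define $y(\xi)$ by $y_j(\xi)=\mathbf 1\{a_j^T\xi>0\}$, and put $b(\xi)=\operatorname{sign}(R\xi)$. Choose points $x_m=m\xi+O(1)$ at which the two densities agree. By (9), $q_{y(\xi)}$ tends to $1$ along this sequence. Hence

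$$\log p(x_m,y(\xi))+b(\xi)^TRx_m\to\log C+b(\xi)^T\big(\Gamma y(\xi)+\mu\big),\tag{18}$$

and the limit is the same in both models.

Fix $k$ and $j$. By the independence assumption, some vector is orthogonal to $r_k$ and $a_j$ and to no other member of the list. Regular vectors near it realize all four values of $(b_k,y_j)$, with all other signs fixed. The mixed difference of (18) over these four values is $2\Gamma_{kj}$. Thus $\Gamma=\Gamma'$. It follows that $M=M'$ and that (15) holds almost everywhere.

*Step 3: $\beta_i$.* Suppose that $a_i^TM\delta_i\le0$, which now holds in both models. Take a regular $\xi$ with $a_i^T\xi<0$, and put $y=y(\xi)$ and $y^+=y+\delta_i$. Then $\theta_i(y)\ge\theta_i(y^+)$. Hence $S=\{y^+\}$ whenever $v_i+\theta_i(y^+)>0$ and $s_lv_l>L$ for all $l\ne i$. The first of these inequalities is also necessary for $y^+\in S$. Therefore

$$\prod_{l\ne i}\sigma(s_lw_l^Tz-L)\le\frac{q_{y^+}(z)}{\sigma(w_i^Tz+\theta_i(y^+))}\le1.$$

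Choose points $z_m=mR\xi+O(1)$ at which (15) holds. Along them $q_y\to1$ and $w_i^Tz_m\to-\infty$, so

$$\log\frac{q_{y^+}(z_m)}{q_y(z_m)}-w_i^Tz_m\to\theta_i(y^+).$$

Thus $\theta_i(y^+)=\theta_i'(y^+)$.

For $j\ne i$, choose a vector orthogonal to $a_j$ and to no other member of the list, with negative inner product with $a_i$. Regular vectors near it give two patterns $y^+$ that differ only in coordinate $j$. Subtracting the two equalities gives $\beta_{ij}=\beta_{ij}'$. ■
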